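\documentclass[a4paper,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the finite-dimensional character of the small ball factorization\\
Sur le caractère fini-dimensionnel de la factorisation des probabilités de petites boules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Résumé}\\
En statistique fonctionnelle, on remplace souvent la densité par une factorisation $\PP(\|X-x\|\le h)\sim f(x)\psi(h)$. Nous montrons que, quelle que soit $\psi$, elle impose la dimension finie dans les modèles usuels. Pour une loi quelconque sur un espace de Hilbert, un convexe de probabilité non nulle où elle a lieu uniformément est de dimension finie. En dimension infinie, elle est fausse presque partout pour toute loi log-concave hilbertienne, pour toute série orthogonale à coefficients indépendants absolument continus, et pour toute loi gaussienne sur un espace de Banach.

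\medskip
\noindent{\bf Abstract}\\
In functional statistics the density is often replaced by a factorization $\PP(\|X-x\|\le h)\sim f(x)\psi(h)$. We show that, whatever $\psi$ is, this forces finite dimension in the usual models. For an arbitrary law on a Hilbert space, a convex set of positive probability on which it holds uniformly is finite-dimensional. In infinite dimension it fails almost everywhere for every log-concave law on a Hilbert space, for every orthogonal series with independent absolutely continuous coefficients, and for every Gaussian law on a Banach space.

\section{The results}

Let $X$ be a random element of a separable Banach space $\X$, with law $\mu$. Put $\varphi_x(h)=\mu(B(x,h))$, where $B(x,h)$ is the closed ball. (For a semi-norm, pass to the completed quotient.) Many papers in functional statistics (see \cite{GHP}, \cite{Masry}, \cite{LL}, \cite{FKV}, \cite{BGV}) rely on the following factorization, in which $f$ is called a surrogate density.

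\medskip
{\it (F) There are functions $\psi>0$ and $f\ge0$ such that}
$$
\lim_{h\to0}\varphi_x(h)/\psi(h)=f(x).
$$

Let $D$ be the set of points at which this limit exists in $(0,\infty)$. At a single point $x$ of the support, $(F)$ costs nothing: take $\psi=\varphi_x$. But as soon as $f$ is evaluated at the sample curves, or normalized by $\E f(X)=1$, one needs $\mu(D)>0$.

Aza\"{\i}s and Fort \cite{AF} proved that another common hypothesis, a locally uniform lower bound on $\int_0^1\varphi_x(ht)\,dt/\varphi_x(h)$, forces finite dimension, because it bounds $\varphi_x(h)$ from below by a power of $h$. Hypothesis $(F)$ allows any rate of decay, and by itself it does not bound the dimension (Remark \ref{r:torus}). We prove that it does in the presence of convexity or of independence. In the three theorems $\psi$ is arbitrary. In the first one the law is arbitrary too.

\begin{thm}\label{t:convex}
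Let $\X$ be a Hilbert space and $S$ a convex Borel subset. Suppose that
\begin{itemize}
\item[(i)] either the convergence in $(F)$ is locally uniform on $S$, and $\mu(S\cap D)>0$,
\item[(ii)] or $S$ is the support of $\mu$, and $S\subset D$.
\end{itemize}
Then $S$ lies in an affine subspace of finite dimension.
\end{thm}

\begin{thm}\label{t:lc}
Let $\X$ be a Hilbert space and let $\mu$ be log-concave. There is a function $\psi$ with $\mu(D)>0$ if and only if $\mu$ is carried by an affine subspace of finite dimension.
\end{thm}

\begin{thm}\label{t:series}
Let $X=\sum_{n=1}^\infty\xi_ne_n$ be an almost surely convergent series, with $\|e_n\|=1$ and independent real $\xi_n$. Then $\mu(D)=0$ in each of the following cases:
\begin{itemize}
\item[(a)] $\X$ is a Hilbert space, the $e_n$ are orthonormal, and infinitely many $\xi_n$ have a density;
\item[(b)] $\X$ is a Banach space, no $e_n$ is in the closed span of the others, and every $\xi_n$ has a log-concave density.
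\end{itemize}
\end{thm}

Case (a) contains the random series of \cite{AF}. Up to a translation, case (b) contains every infinite-dimensional Gaussian law. For a centered Gaussian law, $(F)$ is known to hold with $\psi=\varphi_0$ on the Cameron--Martin space \cite{LS}, which is a null set. Thus no other choice of $\psi$ does better.

The closest earlier result is due to Delaigle and Hall \cite{DH}, who derive the non-existence of a density from an expansion of $\log\varphi_x(h)$ in $L^2$. Their expansion requires independent scores with smooth densities, eigenvalues decreasing at least exponentially, and a center with bounded scores. For a Gaussian process such centers form a null set. Bongiorno and Goia \cite{BG} extend the expansion to dependent scores, for the same centers. Typical centers were studied for Gaussian laws by Dereich and Lifshits \cite{DL}, on a logarithmic scale that does not decide $(F)$. In $\R^n$, measures with a density ratio are the subject of the theorems of Marstrand \cite{Mar} and Preiss \cite{Pr}. From that theory (see also \cite{KP}) we borrow the use of Gaussian integrals, of their analyticity, and of a limit measure carried by a half-space.

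The proofs rest on one notion. We call a Borel set $A$ {\em $\eps$-homogeneous} if, for some $h_0>0$,
$$
0<\varphi_x(h)\le e^{\eps}\varphi_y(h)\qquad\text{for all }x,y\in A,\ 0<h<h_0 .
$$
If $x_k\to x$, then $\varphi_{x_k}(h)\to\varphi_x(h)$ at every continuity point of $\varphi_x$. Since these functions are right-continuous, the closure of an $\eps$-homogeneous set is $\eps$-homogeneous. For the same reason, if $x_0\in D$, the sets
$$
\big\{x:\ e^{(j-1)\eps/2}\le\varphi_x(h)/\varphi_{x_0}(h)\le e^{(j+1)\eps/2}\text{ for all }0<h<1/m\big\},\quad j\in\mathbb Z,\ m\ge1,
$$
are closed. Hence {\em for every $\eps>0$, $D$ is covered by countably many closed $\eps$-homogeneous sets.}

In a Hilbert space we put
$$
G_t(x)=\int e^{-t\|x-y\|^2/2}\mu(dy)=\int_0^\infty\varphi_x(h)\,th\,e^{-th^2/2}\,dh .
$$

\begin{lem}\label{l:laplace}
An $\eps$-homogeneous set $A$ is totally bounded, and there is $t_0>0$ such that
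\begin{equation}\label{e:G}
G_t(x)\le e^{2\eps}G_t(y)\qquad\text{for all }x,y\in A,\ t\ge t_0 .
\end{equation}
\end{lem}

\begin{proof}
The number $m(h)=\inf_{y\in A}\varphi_y(h)$ is positive, and at most $1/m(h)$ disjoint balls of radius $h$ have their centers in $A$. Next, $G_t(x)\le e^\eps G_t(y)+e^{-th_0^2/2}$, while $G_t(y)\ge m(h_0/2)e^{-th_0^2/8}$.
\end{proof}

Below, $c$ and $C$ are positive universal constants whose values may change.

\section{Convex sets of functions}

\begin{prop}\label{p:convex}
There is a universal $\eps_1>0$ such that, for any law on a Hilbert space, every convex $\eps_1$-homogeneous set of positive probability is finite-dimensional.
\end{prop}

We shall find a point through which every short segment of the set can be prolonged, up to a small relative error. The next lemma shows that this is enough. Its constants do not depend on the dimension.

\begin{lem}\label{l:flat}
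Let $S$ be a compact convex set containing $0$, and let $r_0>0$. Suppose that for every $u\in S$ with $\|u\|\le r_0$ there is $y\in S$ with
\begin{equation}\label{e:flat}
\|u+y/32\|\le\|u\|/64 .
\end{equation}
Then $S$ is finite-dimensional, and $0$ is in its relative interior.
\end{lem}

\begin{proof}
We may assume $S\subset B(0,1)$ and $r_0\le1$. For $\theta\in\X$ put
$$
a_\theta(r)=\max\{\langle\theta,u\rangle:\ u\in S,\ \|u\|\le r\},\qquad b_\theta=\max(a_\theta,a_{-\theta}).
$$
In (\ref{e:flat}), the point $z=(u+y/32)/2$ belongs to $S$. We have $u=2z-y/32$, $\|z\|\le\|u\|/64$ and $\|y\|\le64\|u\|$. Hence
\begin{equation}\label{e:rec}
a_\theta(r)\le2a_\theta(r/64)+\tfrac1{32}\,a_{-\theta}(64r),\qquad r\le r_0 .
\end{equation}
Let $\beta=\sup_{r>0}b_\theta(r)/\sqrt r\le\|\theta\|$. By (\ref{e:rec}), $b_\theta(r)\le\beta\sqrt r/2$ for $r\le r_0$. So the supremum may be restricted to $r>r_0$, and
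\begin{equation}\label{e:sqrt}
b_\theta(r)\le\sqrt{r/r_0}\;b_\theta(1),\qquad r>0 .
\end{equation}
Now iterate (\ref{e:rec}) $j$ times for $-\theta$. Convexity and (\ref{e:sqrt}) give
$$
r_0\,a_{-\theta}(1)\le a_{-\theta}(r_0)\le2^ja_{-\theta}(64^{-j}r_0)+2^ja_\theta(1)\le4^{-j}b_\theta(1)+2^ja_\theta(1).
$$
Choose $j$ with $4^{-j}\le r_0/2$. Then $b_\theta(1)\le Ma_\theta(1)$ for all $\theta$, where $M=2^{j+1}/r_0$. With $r_1=r_0/(4M^2)$, (\ref{e:sqrt}) yields $a_\theta(r_1)\le a_\theta(1)/2$. Since $\theta\mapsto a_\theta(1)$ is the support function of $S$, we obtain
$$
-S\subset MS\qquad\text{and}\qquad 2\big(S\cap B(0,r_1)\big)\subset S .
$$
By the first inclusion, $E=\bigcup_{k\ge0}2^kS$ is a vector space. If $u\in E$ and $\|u\|\le r_1$, then $2^{-k}u\in S$ for some $k$, and $k$ applications of the second inclusion give $u\in S$. So $S$ contains a ball of $E$ centered at $0$. As $S$ is compact, $E$ has finite dimension.
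\end{proof}

\begin{proof}[Proof of Proposition \ref{p:convex}]
Let $S$ be convex and $\eps$-homogeneous, with $\mu(S)>0$. Passing to the closure, we may assume that $S$ is compact. Let $\bar y$ be the point of $S$ nearest to $y$, and $d(y)=\|y-\bar y\|$. For $x\in S$ and all $y,z$,
\begin{equation}\label{e:proj}
\|x-y\|^2\ge\|x-\bar y\|^2+d(y)^2,\qquad \|z-y\|^2+d(y)^2\ge\|\bar z-y\|^2 .
\end{equation}
The first inequality is classical. The second follows by expanding $\|(z-\bar z)+(\bar z-y)\|^2$, since $\langle z-\bar z,\bar z-y\rangle\ge\langle z-\bar z,\bar y-y\rangle\ge-d(z)d(y)$.

\medskip
{\em Step 1: a point that does not see the mass outside $S$.} Put
$$
\delta_t(x)=\frac1{G_t(x)}\int t\,d(y)^2e^{-t\|x-y\|^2/2}\mu(dy).
$$
For $t\ge t_0$ and $x\in S$ we have $G_t(x)\ge e^{-2\eps}G_t(\bar y)$. Fubini's theorem and (\ref{e:proj}) give
$$
\int_S\delta_t\,d\mu\le e^{2\eps}\int t\,d(y)^2e^{-td(y)^2/2}\mu(dy).
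$$
The sum of the right-hand side over $t=4^j$, $j\ge0$, is finite. Hence $\delta_{4^j}(x)\to0$ for $\mu$-almost every $x\in S$. We take such a point as the origin.

For $t=4^j$ let $Y$ have the law $e^{-t\|y\|^2/2}\mu(dy)/G_t(0)$. Put $W=\sqrt t\,Y$, $K=\sqrt t\,S$ and $\Delta=\dist(W,K)$. Then $\E e^{\langle w,W\rangle-\|w\|^2/2}=G_t(w/\sqrt t)/G_t(0)$. By (\ref{e:G}) and the second inequality in (\ref{e:proj}), for all large $j$,
\begin{equation}\label{e:W}
\begin{gathered}
\E\Delta^2\le\eps,\qquad
e^{-2\eps}\le\E e^{\langle w,W\rangle-\|w\|^2/2}\le e^{2\eps}\quad(w\in K),\\
\E e^{\langle w,W\rangle-\|w\|^2/2-\Delta^2/2}\le e^{2\eps}\quad(w\in\X).
\end{gathered}
\end{equation}

{\em Step 2: prolongation of segments.} We claim that, for $\eps$ below a universal constant, every pair $(K,W)$ satisfying (\ref{e:W}), with $K$ closed and convex and $0\in K$, has the property
\begin{equation}\label{e:claim}
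\dist(-32v,K)\le1/2\qquad\text{for all }v\in K\text{ with }1\le\|v\|\le2 .
\end{equation}
Otherwise there are counterexamples $(K_k,W_k,v_k)$ with $\eps_k\to0$. By separation, there are unit vectors $n_k$ such that $\langle n_k,\cdot\rangle\le-32\langle n_k,v_k\rangle-1/2$ on $K_k$. It follows that
$$
\langle n_k,v_k\rangle\le-1/64,\qquad\langle n_k,W_k\rangle\le64+\Delta_k .
$$
Project $W_k$ onto a plane containing $n_k$ and $v_k$, and identify this plane with $\R^2$. The projections are tight by the first and last conditions in (\ref{e:W}). Along a subsequence they converge in law to some $W_\infty$, while $v_k\to v$ and $n_k\to n$. Since $\Delta_k\to0$ in probability, Fatou's lemma gives
$$
L(w):=\log\E e^{\langle w,W_\infty\rangle}\le\|w\|^2/2,\qquad w\in\R^2 .
$$
For $0<s<1$ we have $sv_k\in K_k$, and the variables $e^{s\langle v_k,W_k\rangle}$ are bounded in $L^{1/s}$. So equality holds at $w=sv$. Therefore $\nabla L(sv)=sv$ for $0<s<1$, and by analyticity for all real $s$. But $\langle n,W_\infty\rangle\le64$ almost surely, so $\langle n,\nabla L\rangle\le64$ everywhere. Letting $s\to-\infty$ contradicts $\langle n,v\rangle<0$. This proves the claim.

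\medskip
{\em Step 3.} Given a small $u\ne0$ in $S$, choose $j$ with $1\le2^j\|u\|\le2$. Then (\ref{e:claim}), applied with $t=4^j$ and $v=2^ju$, gives (\ref{e:flat}). Lemma \ref{l:flat} ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:convex}]
For $x_0\in S$ and $r>0$, the convex set $S\cap B(x_0,r)$ has the same affine hull as $S$. It suffices to find one such set that is $\eps_1$-homogeneous and has positive probability.

In case (ii), apply Baire's theorem to the countable closed cover of $D$.

In case (i), $f$ is continuous on $S$. Indeed, near a point $x_0$ it is the uniform limit of $x\mapsto\varphi_x(h)/\psi(h)$, and this function is continuous at $x_0$ for all but countably many $h$. Take $x_0\in S\cap D$ in the support of the restriction of $\mu$ to $S\cap D$, and take $r$ small.
\end{proof}

\begin{rem}
In case (i) the surrogate density is an ordinary density. Let $p=\dim S$, and let $g$ be continuous with compact support in the relative interior of $S$. By Fubini's theorem and dominated convergence, $h^{-p}\int_Sg(x)\varphi_x(h)\,dx\to\omega_p\int_Sg\,d\mu$, where $\omega_p$ is the volume of the unit ball of $\R^p$. The proof above shows that the relative interior contains a part of $D$ of positive probability. So $g$ can be chosen with $\int_Sgf\,dx>0$ and $\int_Sg\,d\mu>0$. Thus $\psi(h)\sim a\,\omega_ph^p$ for some $a>0$, and $\mu=af\,dx$ on the relative interior of $S$.
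\end{rem}

\section{Log-concave processes}

In this section $\X$ is a Hilbert space. A law is log-concave when its finite-dimensional projections are. The set $D$ need not be convex, so we need another argument. We use the following known results.

\begin{itemize}
\item[(K1)] (\cite{Bor}.) Log-concavity is preserved by products, linear images, conditioning on a convex set, and multiplication by a log-concave density. A log-concave law $\nu$ has convex support and finite moments. Linear forms satisfy $\|\ell\|_{L^4(\nu)}\le C\|\ell\|_{L^2(\nu)}$. If $V$ is convex, then $s\mapsto\nu(V\le s)$ is log-concave.
\item[(K2)] (Brascamp--Lieb \cite{BL}.) If $\nu$ is log-concave, the law proportional to $e^{-t\|u-x\|^2/2}\nu(du)$ has covariance at most $I/t$.
\item[(K3)] (See \cite{LV}.) A log-concave density on $\R$ with mean $0$ and variance $1$ is at most $\min(1,Ce^{-c|s|})$, and is at least $c$ on $[-c,c]$.
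\item[(K4)] (Localization \cite{LoS}, in the form of \cite{FG}.) Let $\nu$ be a compactly supported log-concave law on $\R^n$. Let $g_1,g_2$ be continuous, with $\int g_1d\nu\ge0$ and $\int g_2d\nu>0$. Then the same two inequalities hold for some log-concave law carried by a segment or a point.
\item[(K5)] (Slicing theorem, Klartag--Lehec \cite{KL1}.) A log-concave density on $\R^n$ with covariance $\Gamma$ is at most $C^n(\det\Gamma)^{-1/2}$.
\item[(K6)] (Thin-shell theorem, Klartag--Lehec \cite{KL2}.) A centered log-concave vector $Z$ in $\R^n$ with identity covariance satisfies $\Var\|Z\|^2\le Cn$.
\end{itemize}

Let $U$ be centered and log-concave in $\X$, with covariance eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and normalized scores $Z_k$. Then $\|U\|^2=\sum_k(\gamma_k-\gamma_{k+1})\sum_{j\le k}Z_j^2$. By (K6), the triangle inequality and a summation by parts,
\begin{equation}\label{e:shell}
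\big(\Var\|U\|^2\big)^{1/2}\le C\sum_k\gamma_k/\sqrt k .
\end{equation}

The main tool is a dimension-free inequality of Landau type: under a log-concave law, a smooth convex function that is nearly constant has nearly constant partial derivatives.

\begin{lem}\label{l:landau}
Let $\nu$ be a log-concave law on $\X$, and $V$ a convex function with $t$-Lipschitz gradient. For every unit vector $e$,
$$
\Var_\nu(\partial_eV)\le Ct\int|V|\,d\nu .
$$
\end{lem}

\begin{proof}
First let $\sigma$ be a log-concave law on a segment, with barycenter $b$. Integrating the classical inequality
$$
\|\nabla V(x)-\nabla V(b)\|^2\le2t\big(V(x)-V(b)-\langle\nabla V(b),x-b\rangle\big)
$$
gives $\Var_\sigma(\partial_eV)\le2t(\int Vd\sigma-V(b))$. Parametrize the line so that $\sigma$ has mean $0$ and variance $1$. By convexity, $-V(0)\le V(2s)-2V(s)$. Integrating over $0\le s\le c/2$ and using (K3), we get $-V(b)\le C\int|V|d\sigma$. Thus $\Var_\sigma(\partial_eV)\le C_1t\int|V|d\sigma$ with $C_1$ universal. This also holds for a Dirac mass.

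By projection, truncation and dominated convergence, we may assume that $\nu$ has compact support in a finite-dimensional subspace. Let $g=\pm(\partial_eV-\int\partial_eV\,d\nu)$, with negative part $g_-$. If $\sigma$ is as above and $\int g\,d\sigma\ge0$, then
$$
\int g_-^2\,d\sigma\le\Var_\sigma g\le C_1t\int|V|\,d\sigma .
$$
By (K4) with $g_1=g$ and $g_2=g_-^2-C_1t|V|$, it follows that $\int g_-^2d\nu\le C_1t\int|V|d\nu$. Add the inequalities for the two signs.
\end{proof}

\begin{prop}\label{p:lc}
There is a universal $\eps_2>0$ such that, for an infinite-dimensional log-concave law on a Hilbert space, every $\eps_2$-homogeneous set has probability zero.
\end{prop}

This proves Theorem \ref{t:lc}. For the converse, a log-concave law of dimension $p$ has a positive continuous density on the relative interior of its support, and one takes $\psi(h)=h^p$.

\begin{proof}
Let $A$ be $\eps$-homogeneous with $\mu(A)>0$. We reach a contradiction when $\eps$ is below a universal constant.

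\medskip
{\em Step 1: reduction to $\mu(A)\ge1-\eps$.} Cut $\X$ by a dense sequence of coordinate hyperplanes of probability zero. Up to null sets, this gives increasing finite partitions into open convex cells, which generate the Borel $\sigma$-field. By martingale convergence, some cell $Q$ satisfies $\mu(A\,|\,Q)>1-\eps$. For small $r$, the set $\{x\in A:\dist(x,Q^c)>r\}$ satisfies the same inequality, and it is $\eps$-homogeneous for $\mu(\cdot\,|\,Q)$. This law is log-concave. It is infinite-dimensional, because its support contains a nonempty relatively open part of the convex support of $\mu$.

We may therefore assume that $\mu(A)\ge1-\eps$ and that $\mu$ is centered. Let $\Sigma$ be its covariance, with nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Coordinates are taken along the corresponding eigenvectors.

\medskip
{\em Step 2: two neighboring curves.} Under $\PP_t$, let $(X,Y)$ have the law proportional to $e^{-t\|x-y\|^2/2}\mu(dx)\mu(dy)$. The difference $U=X-Y$ is symmetric and log-concave. Fix $x_0\in A$ and put $V_t=\log(G_t(x_0)/G_t)$. Both $X$ and $Y$ have the law $\mu_t$ proportional to $e^{-V_t}\mu$. Differentiation gives
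$$
\nabla V_t(x)=t\,\E_t[U\,|\,X=x],\qquad\nabla^2V_t(x)=tI-t^2\Cov_t(Y\,|\,X=x).
$$
By (K2), $0\le\nabla^2V_t\le tI$. In particular $\mu_t$ is log-concave.

Let $t\ge t_0$. By (\ref{e:G}), $|V_t|\le2\eps$ on $A$. The log-concave function $s\mapsto\mu(V_t\le s)$ is thus at least $1-\eps$ at $2\eps$, and at most $\eps$ at $-3\eps$. For $\eps\le1/10$ this implies $\mu(V_t\le-3\eps-s)\le\eps e^{-3s}$ for $s\ge0$. Hence $\int_{A^c}e^{-2V_t}d\mu\le C\eps$. Using $|v|e^{-v}\le1+e^{-2v}$ on $A^c$, we obtain
$$
\int|V_t|\,d\mu_t\le C\eps,\qquad\|d\mu_t/d\mu-1\|_{L^2(\mu)}\le C\sqrt\eps .
$$
For small $\eps$, the second bound and (K1) give, for every linear form $\ell$,
\begin{equation}\label{e:comp}
\tfrac12\int\ell^2d\mu\le\int\ell^2d\mu_t\le2\int\ell^2d\mu .
\end{equation}
Together with (K2), this yields
\begin{equation}\label{e:cov}
\Cov_t(U)\le8\Sigma,\qquad\Cov_t(U)\le I/t .
\end{equation}
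Since $(X,Y)$ is exchangeable, $\int\partial_kV_t\,d\mu_t=0$ and
$$
\E_tU_k^2=2\,\E_t[X_kU_k]=\frac2t\int x_k\,\partial_kV_t(x)\,\mu_t(dx).
$$
The Cauchy--Schwarz inequality, (\ref{e:comp}) and Lemma \ref{l:landau} now give
\begin{equation}\label{e:key}
\E_tU_k^2\le\sqrt{\eta\lambda_k/t}\qquad(k\ge1,\ t\ge t_0),\qquad\text{where }\eta=C\eps .
\end{equation}
So every coordinate of $U$ has already lost most of its variance at $t=1/\lambda_k$. We show that this is impossible.

\medskip
{\em Step 3: the case where $k^5\lambda_k$ is bounded.} Let $\Psi(t)=-2\log\E_0e^{-t\|U\|^2/2}$, so that $\Psi'(t)=\sum_k\E_tU_k^2$. Apply (K5) to $(U_1,\dots,U_n)$ under $\PP_0$. For a universal $b>0$ and all $n$, we get $\E_0e^{-t\|U\|^2/2}\le\prod_{k\le n}(bt\lambda_k)^{-1/2}$. Hence
$$
\Psi(e^s)\ge\Lambda(s):=\sum_k\big(s+\log(b\lambda_k)\big)_+ .
$$
As $s\to\infty$, we have $\Lambda(s)=O(e^{s/5})$. Also $\Lambda(s)/s\to\infty$, since there are infinitely many $\lambda_k$.

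Let $\zeta=2\mathcal E-3$, where $\mathcal E$ is a standard exponential variable. Then $\E\zeta=-1$ and $\E e^{\zeta/4}=2e^{-3/4}<1$. Assume $\eta\le be^{-3}$. By (\ref{e:cov}) and (\ref{e:key}), for $t=e^s\ge t_0$,
$$
t\,\E_tU_k^2\le\min\big(1,\sqrt{\eta\lambda_kt}\,\big)\le\PP\big(s+\zeta+\log(b\lambda_k)>0\big).
$$
Summing over $k$ and integrating in $s$, we find
$$
\Lambda(s)\le\Psi(e^s)\le\Psi(t_0)+\E\Lambda(s+\zeta),\qquad s\ge\log t_0 .
$$
Fix $M>\Psi(t_0)$. For $\delta>0$ put $H_\delta(s)=\Lambda(s)-Ms-\delta e^{s/4}$. Then $\E H_\delta(s+\zeta)>H_\delta(s)$ for all $s\ge\log t_0$. On the other hand, $H_\delta$ attains its maximum over $[0,\infty)$ at some $s_\delta$, and $s_\delta\to\infty$ as $\delta\to0$. Since $\zeta\ge-3$, this is a contradiction as soon as $s_\delta\ge\max(3,\log t_0)$.

\medskip
{\em Step 4: the case where $k^5\lambda_k$ is unbounded.} There are arbitrarily large $n$ (P\'olya peaks) such that
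\begin{equation}\label{e:peak}
\lambda_k\le\lambda_n(n/k)^5\quad(k\le n),\qquad\lambda_k\le\lambda_n\,n/k\quad(k\ge n).
\end{equation}
Indeed, take a large $m$ with $k^5\lambda_k\le m^5\lambda_m$ for all $k\le m$, and let $n$ maximize $k\lambda_k$ over $k\ge m$. The maximum exists because $\sum\lambda_k<\infty$ implies $k\lambda_k\to0$.

Let $T=\sum_{n/2<k\le n}U_k^2$. For these $k$ we have $\lambda_n\le\lambda_k\le32\lambda_n$. The functions $x_ky_k/\lambda_k$ are orthonormal in $L^2(\mu\otimes\mu)$, so Bessel's inequality gives $\E_{t_0}[X_kY_k]=o(\lambda_k)$. By (\ref{e:comp}), $\E_{t_0}U_k^2\ge(1-o(1))\lambda_k$. Thus $\E_{t_0}T\ge n\lambda_n/4$ for large $n$.

Let $t_0\le t\le1/\lambda_n$. By (\ref{e:shell}) and (\ref{e:cov}), $(\Var_tT)^{1/2}\le C\lambda_n\sqrt n$ and
$$
\big(\Var_t\|U\|^2\big)^{1/2}\le C\sum_k\frac{\min(\lambda_k,1/t)}{\sqrt k}\le C\lambda_n\sqrt n\,(t\lambda_n)^{-19/20}.
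$$
The last bound uses (\ref{e:peak}), together with $\min(\lambda_k,1/t)\le\lambda_k^{1/20}t^{-19/20}$ for $k\le n$. Consequently
$$
\Big|\frac d{dt}\E_tT\Big|=\tfrac12\big|\Cov_t(T,\|U\|^2)\big|\le Cn\lambda_n^2(t\lambda_n)^{-19/20}.
$$
For $\tau\le1$, the integral of this bound over $(0,\tau/\lambda_n)$ is $Cn\lambda_n\tau^{1/20}$. Choose a universal $\tau$ that makes it at most $n\lambda_n/8$, and take $n$ so large that $\tau/\lambda_n\ge t_0$. With (\ref{e:key}),
$$
n\lambda_n/8\le\E_{\tau/\lambda_n}T\le n\lambda_n\sqrt{32\eta/\tau}.
$$
This is false when $\eta<\tau/2048$.
\end{proof}

\section{Random series of functions}

Theorem \ref{t:series} follows from the next statement.

\begin{prop}\label{p:series}
There is a universal $\eps_3>0$ such that, in cases (a) and (b) of Theorem \ref{t:series}, every $\eps_3$-homogeneous set has probability zero.
\end{prop}

Both cases reduce to a problem on the real line. Let $\rho_n$ be the law of $\xi_n$, let $X_n'=X-\xi_ne_n$, and let $e_n^*$ be a continuous linear form with $e_n^*(e_k)=\mathbf 1_{k=n}$. Suppose that $A$ is $\eps$-homogeneous and $\mu(A)>0$. The variables $\PP(X\in A\,|\,\xi_k,\,k\ne n)$ converge to $\mathbf 1_A(X)$ in $L^2$, since they are at least as close to it as the martingale $\PP(X\in A\,|\,\xi_k,\,k<n)$. So for every large $n$ there is a point $z$ with $e_n^*(z)=0$ such that
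\begin{equation}\label{e:J}
J=\{s\in\R:\ z+se_n\in A\}\quad\text{satisfies}\quad\rho_n(J)>1-\eps .
\end{equation}
Note also that $\xi_n\to0$ almost surely.

For a measure $\rho$ on $\R$, write $g_t(s)=\int e^{-t(s-u)^2/2}\rho(du)$.

\begin{lem}\label{l:line}
If $\eps$ is below a universal constant, no absolutely continuous law $\rho$ on $\R$ admits a Borel set $J$ such that $\rho(J)\ge1-\eps$ and $g_t(s)\le e^\eps g_t(s')$ for all $s,s'\in J$ and all $t>0$.
\end{lem}

\begin{proof}
Suppose that there are such pairs $(\rho,J)$ along a sequence $\eps\to0$. We omit the index. For any measure on the line, the centered maximal operator is of weak type $(1,1)$ with constant $2$. So, after a translation, we may assume that $0\in J$, that $0$ is a Lebesgue point where the density is positive, and that
\begin{equation}\label{e:max}
\rho([-r,r]\setminus J)\le\sqrt\eps\,\rho([-r,r])\qquad\text{for all }r>0 .
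\end{equation}
The ratio $g_{4t}(0)/g_t(0)$ is continuous. It tends to $1$ as $t\to0$ and to $1/2$ as $t\to\infty$. After a dilation, it equals $3/4$ at $t=1$ and is at most $3/4$ for $t\ge1$. Multiply $\rho$ by a constant so that $g_1(0)=1$.

An interval of length $1$ that meets $J$ has mass at most $e^{1/2+\eps}$. By (\ref{e:max}), $\rho([-r,r])\le C(1+r)$. Along a subsequence, $\rho$ therefore converges vaguely to a measure $\rho_\infty$, and each $g_t$ converges locally uniformly to the corresponding function $g_t^\infty$. By (\ref{e:max}) again, every point of the support of $\rho_\infty$ is a limit of points of the sets $J$. Hence $g_t^\infty=g_t^\infty(0)$ on this support.

Since $g_1^\infty(0)=1$ and $g^\infty_{4^j}(0)\le(3/4)^j$, the measure $\rho_\infty$ is nonzero and has no atom. Its support has an accumulation point, so the analytic functions $g_t^\infty$ are constant on $\R$. Now $g_1^\infty$ is the convolution of $2g_4^\infty$ with the law $N(0,3/4)$. This gives $g_4^\infty(0)=1/2$, whereas $g_4^\infty(0)=3/4$.
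\end{proof}

\begin{proof}[Proof of Proposition \ref{p:series}, case (a)]
Take a large $n$ for which $\rho=\rho_n$ has a density. By independence and orthogonality, $G_t(z+se_n)$ is the product of $g_t(s)$ and a factor that does not depend on $s$. By (\ref{e:G}), $g_t(s)\le e^{2\eps}g_t(s')$ for $s,s'\in J$ and $t\ge t_0$, where $t_0$ does not depend on $n$.

Choose $\delta>0$ with $2t_0\delta^2\le\eps$. For large $n$ we have $\rho([-\delta,\delta])\ge e^{-\eps}$. Then $e^{-2\eps}\le g_t\le1$ on $[-\delta,\delta]$ for $t\le t_0$. The set $J\cap[-\delta,\delta]$ contradicts Lemma \ref{l:line}, applied with $2\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:series}, case (b)]
We also write $\rho_n$ for the density of $\xi_n$. We shall use the fact that a density bounded by $M$ has variance at least $1/(12M^2)$. Put $k_h(u)=\PP(\|z+ue_n-X_n'\|\le h)$, so that
$$
\varphi_{z+se_n}(h)=(k_h*\rho_n)(s).
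$$
The function $k_h(u)$ is log-concave in the pair $(u,h)$, and it vanishes for $|u|>h\|e_n^*\|$. Let $m(h)=\inf_{x\in A}\varphi_x(h)>0$. There is $u_0$ with $k_{h/2}(u_0)\ge m(h/2)$, and then $k_h\ge m(h/2)$ on $[u_0-h/2,u_0+h/2]$. Hence the density $\kappa_h=k_h/\int k_h$ is bounded by $1/(h\,m(h/2))$.

The variance of $\kappa_{h_0/2}$ is thus bounded below independently of $n$, while $\Var\xi_n\to0$ by (K3). For fixed $n$, the variance of $\kappa_h$ tends to $0$ with $h$. It is also continuous in $h>0$, by dominated convergence. Indeed, $k$ is continuous off the boundary of the convex set $\{k>0\}$, and for each $h>0$ this boundary contains at most two points $(u,h)$. So for large $n$ there is $h<h_0$ such that $\kappa=\kappa_h$ and $\rho=\rho_n$ have the same variance.

Put $q=\kappa*\rho$. By homogeneity,
\begin{equation}\label{e:two}
0<q(s)\le e^\eps q(s'),\qquad\rho(s)\le e^\eps\rho(s')\qquad(s,s'\in J).
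\end{equation}
The second inequality comes from letting the radius tend to $0$, after removing from $J$ the endpoints of the support of $\rho$. By an affine change, assume that $\rho$ has mean $0$ and that both variances equal $1$.

Suppose that this situation occurs along a sequence $\eps\to0$. As $\rho\le1$, (\ref{e:J}) provides three points $s<s'<s''$ of $J$ with gaps at least $1/4$. By concavity, $|(\log q)'|\le4\eps$ between $s'$ and a mode of $q$. Since $\int q=1$, we get $q(s')\ge\max q-4\eps\ge24^{-1/2}-4\eps$. So $q\ge c$ on $J$. As $J$ meets $[-2,2]$, (K3) shows that the mean of $q$, which is that of $\kappa$, stays bounded.

By (K3) and log-concavity, along a subsequence $\rho$ and $\kappa$ converge in $L^1$ to log-concave densities $\rho_\infty$ and $\kappa_\infty$ of variance $1$. The convergence of $\rho$ is locally uniform in the interior of the support of $\rho_\infty$, and $q$ converges uniformly to $\kappa_\infty*\rho_\infty$. Every point of that support is a limit of points of the sets $J$. By (\ref{e:two}), $\rho_\infty$ is uniform on $(-L/2,L/2)$ with $L=\sqrt{12}$, and $\kappa_\infty*\rho_\infty$ is a positive constant on this interval.

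Differentiating, we get $\kappa_\infty(u)=\kappa_\infty(u+L)$ for almost every $u\in(-L,0)$. The sets $\{\kappa_\infty>a\}$ are intervals, so $\kappa_\infty$ is a positive constant on $(-L,L)$. By log-concavity this constant is its maximum. Thus $\kappa_\infty\le1/(2L)$, and its variance is at least $4$, a contradiction.
\end{proof}

\begin{rem}
To put a centered Gaussian law in the form (b), choose continuous linear forms $\ell_n$ forming an orthonormal basis of the closure of $\X^*$ in $L^2(\mu)$, and take $e_n$ proportional to $\E[\ell_n(X)X]$ (see \cite{Bog}). Multiplying a law by a positive continuous density does not change $D$. By the formulas of Girsanov and It\^o, we therefore also have $\mu(D)=0$ in the uniform norm for the diffusions $dX=b(X)\,dt+dW$ on $[0,1]$, started at a fixed point, with $b$ and $b'$ bounded and continuous.

In all the cases where $\mu(D)=0$ for every $\psi$, take $\psi=\varphi_{x'}$ and use Fubini's theorem. For two independent observations $X$ and $X'$, the ratio $\varphi_X(h)/\varphi_{X'}(h)$ then has almost surely no limit in $(0,\infty)$.
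\end{rem}

\begin{rem}\label{r:torus}
Some structure is needed. In $L^2([0,1])$ let $X(s)=\sum_n\alpha_n\cos(2\pi ns+\Theta_n)$, with independent uniform phases, $\alpha_n>0$ and $\sum\alpha_n^2<\infty$. Changes of phase are isometries that preserve $\mu$ and act transitively on its support. So $(F)$ holds exactly, with $f=1$, on an infinite-dimensional torus. The Fourier coefficients are uncorrelated and have densities. Hence convexity cannot be dropped from Theorem \ref{t:convex}, and independence cannot be weakened to absence of correlation in Theorem \ref{t:series}. In the same way, random signs $\xi_n=\pm\alpha_n$ show that the assumption on densities cannot be dropped from case (a).
\end{rem}

\begin{rem}
The constants $\eps_1,\eps_2,\eps_3$ cannot exceed $\log2$. Let the $e_n$ be orthonormal and $\xi_n$ uniform on $[-a_n,a_n]$, with $a_n=2^{-n^2}$. The convex set $S=\{\sum x_ne_n:|x_n|\le(1-2^{-n})a_n\}$ has positive probability. For small $h$, define $n$ by $2^{-n}a_n<h\le2^{1-n}a_{n-1}$, and let $p_x(h)$ be the ball probability computed from the first $n$ coordinates. For $x\in S$, $p_x(h)$ is proportional to $\int_{-a_n}^{a_n}(h^2-(u-x_n)^2)_+^{(n-1)/2}du$, so it lies between $p_0(h)/2$ and $p_0(h)$. The remaining coordinates contribute at most $4a_{n+1}<2^{1-n}h$ to the distance. By a homothety with center $x$,
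$$
p_x(h)\ge\varphi_x(h)\ge p_x\big((1-2^{1-n})h\big)\ge(1-2^{1-n})^np_x(h).
$$
Thus $S$ is $\eps$-homogeneous for every $\eps>\log2$.

Consider the two-sided condition $C_1\psi\le\varphi_x\le C_2\psi$ of \cite{FLTV} on a convex set of positive probability in a Hilbert space. It is compatible with infinite dimension when $C_2/C_1>2$. By Proposition \ref{p:convex}, it forces finite dimension when $C_2/C_1\le e^{\eps_1}$. We do not know the exact threshold, nor whether Theorems \ref{t:convex} and \ref{t:lc} hold for norms that are not Hilbertian.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AF} J.-M. Aza\"{\i}s, J.-C. Fort, Remark on the finite-dimensional character of certain results of functional statistics, arXiv:1212.0757 (2012).

\bibitem{Bog} V. I. Bogachev, {\it Gaussian Measures}, Amer. Math. Soc., 1998.

\bibitem{BG} E. G. Bongiorno, A. Goia, Some insights about the small ball probability factorization for Hilbert random elements, {\it Statist. Sinica} 27 (2017), 1949--1965.

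\bibitem{BGV} E. G. Bongiorno, A. Goia, P. Vieu, Estimating the complexity index of functional data: some asymptotics, {\it Statist. Probab. Lett.} 161 (2020), 108731.

\bibitem{Bor} C. Borell, Convex measures on locally convex spaces, {\it Ark. Mat.} 12 (1974), 239--252.

\bibitem{BL} H. J. Brascamp, E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\it J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{DH} A. Delaigle, P. Hall, Defining probability density for a distribution of random functions, {\it Ann. Statist.} 38 (2010), 1171--1193.

\bibitem{DL} S. Dereich, M. A. Lifshits, Probabilities of randomly centered small balls and quantization in Banach spaces, {\it Ann. Probab.} 33 (2005), 1397--1421.

\bibitem{FKV} F. Ferraty, N. Kudraszow, P. Vieu, Nonparametric estimation of a surrogate density function in infinite-dimensional spaces, {\it J. Nonparametr. Stat.} 24 (2012), 447--464.

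\bibitem{FLTV} F. Ferraty, A. Laksaci, A. Tadj, P. Vieu, Rate of uniform consistency for nonparametric estimates with functional variables, {\it J. Statist. Plann. Inference} 140 (2010), 335--352.

\bibitem{FG} M. Fradelizi, O. Gu\'edon, The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem, {\it Discrete Comput. Geom.} 31 (2004), 327--335.

\bibitem{GHP} T. Gasser, P. Hall, B. Presnell, Nonparametric estimation of the mode of a distribution of random curves, {\it J. R. Stat. Soc. Ser. B} 60 (1998), 681--691.

\bibitem{KP} B. Kirchheim, D. Preiss, Uniformly distributed measures in Euclidean spaces, {\it Math. Scand.} 90 (2002), 152--160.

\bibitem{KL1} B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, {\it Geom. Funct. Anal.} 35 (2025); arXiv:2412.15044.

\bibitem{KL2} B. Klartag, J. Lehec, Thin-shell bounds via parallel coupling, arXiv:2507.15495 (2025).

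\bibitem{LL} N. La\"{\i}b, D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, {\it J. Multivariate Anal.} 101 (2010), 2266--2281.

\bibitem{LS} W. V. Li, Q.-M. Shao, Gaussian processes: inequalities, small ball probabilities and applications, {\it Handbook of Statistics} 19 (2001), 533--597.

\bibitem{LoS} L. Lov\'asz, M. Simonovits, Random walks in a convex body and an improved volume algorithm, {\it Random Structures Algorithms} 4 (1993), 359--412.

\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, {\it Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{Mar} J. M. Marstrand, The $(\phi,s)$ regular subsets of $n$-space, {\it Trans. Amer. Math. Soc.} 113 (1964), 369--392.

\bibitem{Masry} E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality, {\it Stochastic Process. Appl.} 115 (2005), 155--177.

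\bibitem{Pr} D. Preiss, Geometry of measures in $\R^n$: distribution, rectifiability, and densities, {\it Ann. of Math.} 125 (1987), 537--643.

\end{thebibliography}

\end{document}
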